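\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath, amssymb, amsthm, booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\lr}[1]{\langle #1 \rangle}
\newcommand{\Kf}{\mathit{Kf}}
\newcommand{\Kv}{\mathit{Kv}}
\newcommand{\BA}{\mathbf{A}}
\newcommand{\BF}{\mathbf{F}}
\newcommand{\BG}{\mathbf{G}}
\newcommand{\BP}{\mathbf{P}}
\newcommand{\BQ}{\mathbf{Q}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\sys}{\mathbb{LKVF}}
\newcommand{\ax}[1]{\texttt{#1}}

\title{A Short Completeness Proof for\\ Epistemic Logic with Functional Dependency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ding axiomatized the multiagent logic of knowing that, knowing a value and knowing a functional dependency, in which the admissible functions depend on the agent and the world, assuming at least twice as many values as variables. We give a short proof of this strong completeness theorem. The function domains are generated from the witnesses they have to contain, and each world of the canonical model records a table of possible assignments for each agent. The same method recovers Ding's three single agent axiomatizations under the original size assumptions, provided there are at least two values. With an additional argument, it also shows that one more value than there are variables suffices in the multiagent theorem. This bound is optimal when there are at least two agents and at least one variable.
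\end{abstract}

\section{Introduction}

Knowledge of the value of a variable has been studied in epistemic logic since Plaza \cite{Plaza} introduced the operator $\Kv$. Wang and Fan \cite{WF13, WF14} axiomatized a conditional version of it, Gu and Wang \cite{GW} recast that version as a normal modal logic, and \cite{Survey} surveys the area. Dependencies between variables enter in the work of Baltag \cite{Baltag} and of van Eijck, Gattinger and Wang \cite{EGW}, where one can say that an agent would know one value if told another.

Ding \cite{Ding} proposed a more demanding operator. The formula $\Kf_i(C,d)$ says that a single function, drawn from a domain of functions that agent $i$ accepts, computes $d$ from $C$ in all the worlds that $i$ considers possible. After treating three fixed function domains for one agent, Ding lets the domain vary with the agent and the world. The main result \cite[Theorem 5]{Ding} is that this logic is axiomatized by S5, introspection, Armstrong's axioms \cite{Armstrong} and one axiom linking $\Kf$ with $\Kv$, provided there are at least twice as many values as variables. Later completeness results in the area, such as those for partial dependency \cite{XWang} and for values with a successor function \cite{HWang}, concern other languages, and we know of no second proof of this theorem.

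The original proof rests on two constructions. The first describes a function domain from above: the dependencies in a maximal consistent set give a closure operator, its closed sets give a lattice, and a function is admitted if it satisfies an inequality in that lattice. One then verifies that the admitted functions are closed under composition and include the required witnesses. The second is a ``value move'' operator on assignments, whose properties are needed to show that the canonical accessibility relations are equivalences.

We dispense with both. We write down the required witnesses and let them \emph{generate} the function domain. The only thing left to check is that no unwanted dependency appears, and one invariant set of values shows this. We then let every world record, for each agent, the table of assignments that the agent considers possible. Accessibility becomes equality of records, and the tables can be chosen independently of each other.

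Several ingredients are borrowed. From Ding we keep the ideas of reserving two values for each variable, of changing all unknown values at once, and of refuting a dependency through the function domain. Our generators are a two-row version of the operations in the usual proof of the Birkhoff--Frink theorem that every finitary closure operator is subalgebra generation in some algebra \cite{BF}, \cite[II.3]{BS}. Attaching assignments and further data to maximal consistent sets goes back at least to \cite{WF14}, and accessibility as equality of local states is familiar from \cite{FHMV}. No result of these works is assumed below.

Section \ref{sec:prelim} recalls the logic. The completeness proof occupies Sections \ref{sec:gen} and \ref{sec:multi}. The next two sections are applications, on which that proof does not depend: Section \ref{sec:fixed} derives the single agent theorems, and Section \ref{sec:min} lowers the number of values. Section \ref{sec:disc} closes with a lower bound for fixed function domains and some questions.

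\section{Preliminaries}\label{sec:prelim}

\subsection{Syntax and Semantics}

Fix a countably infinite set $\BP$ of propositional letters, a set $\BQ$ of variables, and nonempty sets $\BA$ of agents and $\BG$ of values. The last three may be finite or infinite, and we use the axiom of choice freely. The letters $C$ and $D$ always denote finite, possibly empty, subsets of $\BQ$, each with a fixed enumeration.

\begin{definition}[Syntax]
With $p\in\BP$, $i\in\BA$ and $d\in\BQ$, formulas are given by
\[
\phi ::= \top \mid p \mid \Kv_i(d) \mid \Kf_i(C,d) \mid \lnot\phi \mid (\phi\land\phi) \mid K_i\phi .
\]
\end{definition}

A \emph{function domain} is a set $F$ of finitary operations on $\BG$, possibly including nullary ones, that contains the projections and is closed under composition. In other words, every term built from members of $F$ and some of $x_1,\dots,x_n$ defines an $n$-ary member of $F$. The domain \emph{generated} by a set of operations consists of all operations defined by terms in them. By induction on terms, a set closed under the generators is closed under the whole domain.

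A \emph{row} is a map $u:\BQ\to\BG$. We write $u(C)$ for the tuple of its values on $C$, and $u[X]$ for the image of $X\subseteq\BQ$. A \emph{table} is a pair $\lr{T,F}$ of a nonempty set of rows and a function domain. In such a table, $d$ is \emph{constant} if all rows agree on $d$, and $C$ \emph{determines} $d$ if some $f\in F$ satisfies $f(u(C))=u(d)$ for all $u\in T$. In these terms Ding's semantics reads as follows.

\begin{definition}[Semantics]
A model $\M=\lr{W,\lr{\sim_i}_{i\in\BA},U,V,\lr{\BF_i}_{i\in\BA}}$ has equivalence relations $\sim_i$ on a set $W$ of worlds. It gives each world $w$ a set $U(w)\subseteq\BP$, a row $V(w)$ and function domains $\BF_i(w)$, with $\BF_i(w)=\BF_i(w')$ whenever $w\sim_i w'$. The \emph{table of $i$ at $w$} is $\lr{\{V(w')\mid w'\sim_i w\},\BF_i(w)}$. The Boolean clauses are as usual, and
\[
\begin{array}{lcl}
\M,w\vDash p &\Leftrightarrow& p\in U(w),\\
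\M,w\vDash K_i\phi &\Leftrightarrow& \M,w'\vDash\phi \text{ for all } w'\sim_i w,\\
\M,w\vDash \Kv_i(d) &\Leftrightarrow& d \text{ is constant in the table of $i$ at $w$},\\
\M,w\vDash \Kf_i(C,d) &\Leftrightarrow& C \text{ determines $d$ in the table of $i$ at $w$}.
\end{array}
\]
\end{definition}

\subsection{Axiom System and Soundness}

The system $\sys_m$ has all propositional tautologies, modus ponens, and for each agent $i$ necessitation, the S5 axioms \ax{K}, \ax{T}, \ax{4}, \ax{5} for $K_i$, and the following axioms:
\[
\begin{array}{ll}
\ax{KV4},\ \ax{KV5} & \Kv_i(d)\to K_i\Kv_i(d),\qquad \lnot\Kv_i(d)\to K_i\lnot\Kv_i(d)\\[3pt]
\ax{KF4},\ \ax{KF5} & \Kf_i(C,d)\to K_i\Kf_i(C,d),\qquad \lnot\Kf_i(C,d)\to K_i\lnot\Kf_i(C,d)\\[3pt]
\ax{PROJ} & \Kf_i(C,c)\quad\text{for } c\in C\\[3pt]
\ax{TRAN} & \bigl(\bigwedge_{d\in D}\Kf_i(C,d)\bigr)\land\Kf_i(D,e)\to\Kf_i(C,e)\\[3pt]
\ax{VF} & \bigl(\bigwedge_{d\in D}\Kv_i(d)\bigr)\land\Kf_i(D,e)\to\Kv_i(e).
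\end{array}
\]
It is sound for every $\BG$. The S5 part is standard, and the introspection axioms hold because the table of $i$ is the same throughout a $\sim_i$-class. Projections witness \ax{PROJ} and composites witness \ax{TRAN}. Finally, \ax{VF} holds because a function of constant arguments is constant.

We want \emph{strong completeness}: every consistent set of formulas is true at some world of some model. By Lindenbaum's lemma it is enough to consider maximal consistent sets. For two such sets, write $\Gamma\equiv_i\Delta$ if they contain the same formulas of the form $K_i\phi$. We need two routine facts.

\begin{proposition}\label{prop:s5}
Let $\Gamma$ be maximal consistent.
\begin{enumerate}
\item $K_i\phi\in\Gamma$ if and only if $\phi\in\Delta$ for all $\Delta\equiv_i\Gamma$.
\item If $\Delta\equiv_i\Gamma$, then $\Delta$ and $\Gamma$ contain the same formulas $\Kv_i(d)$ and $\Kf_i(C,d)$.
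\end{enumerate}
\end{proposition}

\begin{proof}
(1) From left to right use \ax{T}. If $K_i\phi\notin\Gamma$, then $\{\psi\mid K_i\psi\in\Gamma\}\cup\{\lnot\phi\}$ is consistent by \ax{K} and necessitation, and any maximal consistent extension $\Delta$ of it satisfies $\Delta\equiv_i\Gamma$ by \ax{4} and \ax{5}.
(2) Each such formula $\alpha$ is provably equivalent to $K_i\alpha$, by \ax{T} and \ax{KV4} or \ax{KF4}.
\end{proof}

\section{Generated Function Domain}\label{sec:gen}

We begin with what one agent knows about values and dependencies, leaving the modalities aside.

\begin{definition}[Profile]
A \emph{profile} is a pair $\lr{N,\rhd}$, where $N\subseteq\BQ$ and $\rhd$ relates finite sets of variables to variables, such that, writing $C^+=\{d\mid C\rhd d\}$,
\[
\begin{array}{ll}
\ax{PROJ} & C\subseteq C^+,\\
\ax{TRAN} & \text{if } D\subseteq C^+ \text{ and } D\rhd e, \text{ then } e\in C^+,\\
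\ax{VF} & \text{if } D\subseteq N \text{ and } D\rhd e, \text{ then } e\in N.
\end{array}
\]
A table \emph{realizes} the profile if $N$ is its set of constant variables and $C$ determines $d$ exactly when $C\rhd d$.
\end{definition}

By the axioms of the same names, each agent $i$ has a profile in each maximal consistent set $\Gamma$: put $d\in N$ when $\Kv_i(d)\in\Gamma$, and $C\rhd d$ when $\Kf_i(C,d)\in\Gamma$.

For instance, suppose that the agent knows the value of $a$, knows how $c$ depends on $b$, and knows only what follows from this. Take the rows
\[
\begin{array}{c|ccc}
 & a & b & c\\ \hline
u & 0 & 1 & 3\\
v & 0 & 2 & 4
\end{array}
\]
and the function that sends $1$ to $3$, sends $2$ to $4$, and fixes everything else. It computes $c$ from $b$. No term in this function leads out of $\{3,4\}$, so in the domain it generates $c$ determines neither $a$ nor $b$. The general case is no harder.

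\begin{proposition}\label{prop:two}
Let $\lr{N,\rhd}$ be a profile, and let $u,v$ be rows that agree exactly on $N$. If the sets $\{u(d),v(d)\}$, $d\in\BQ$, are pairwise disjoint, then $\lr{\{u,v\},F}$ realizes the profile for some $F$.
\end{proposition}

\begin{proof}
Whenever $D\rhd e$, define a $|D|$-ary operation by
\begin{equation}\label{eq:gen}
f_{D,e}(\bar x)=
\begin{cases}
u(e) & \text{if } \bar x=u(D),\\
v(e) & \text{if } \bar x=v(D),\\
x_1 & \text{otherwise.}
\end{cases}
\end{equation}
If $u(D)=v(D)$, then $D\subseteq N$, so $u(e)=v(e)$ by \ax{VF} and the first two clauses agree. The third does not arise when $D=\emptyset$. Let $F$ be generated by these operations. The constant variables are those in $N$, and $D$ determines $e$ whenever $D\rhd e$.

Conversely, suppose that $C$ determines $d$, and let $S=u[C^+]\cup v[C^+]$. By disjointness, only variables in $C^+$ take a value in $S$ in either row. So if $D\rhd e$ and $u(D)$ or $v(D)$ has all its entries in $S$, then $D\subseteq C^+$, and $e\in C^+$ by \ax{TRAN}. Hence $S$ is closed under every $f_{D,e}$, and therefore under $F$. It contains the entries of $u(C)$ by \ax{PROJ}, so it contains $u(d)$. Thus $d\in C^+$.
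\end{proof}

\section{Multiagent Logic}\label{sec:multi}

To combine tables into a model, we need only that a row of one agent's table can also be placed in a suitable table for any other agent. Call a nonempty set $R$ of rows \emph{rich} if, for every $u\in R$, every profile is realized by some table $\lr{T,F}$ with $u\in T\subseteq R$.

\begin{definition}[Canonical Model]
Let $R$ be rich. The worlds of $\M_R$ are all triples $w=\lr{\Gamma,u,t}$ such that $\Gamma$ is maximal consistent, $u\in R$, and $t$ gives each agent $i$ a table $t_i=\lr{T_i,F_i}$ that realizes the profile of $i$ in $\Gamma$ and has $u\in T_i\subseteq R$. Put $U(w)=\Gamma\cap\BP$, $V(w)=u$, $\BF_i(w)=F_i$, and
\[
\lr{\Gamma,u,t}\sim_i\lr{\Gamma',u',t'}\quad\Leftrightarrow\quad \Gamma\equiv_i\Gamma' \text{ and } t_i=t'_i .
\]
\end{definition}

Being defined by equalities, $\sim_i$ is an equivalence relation that preserves $\BF_i$, so $\M_R$ is a model. By richness, every maximal consistent set occurs in some world.

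\begin{lemma}[Truth Lemma]\label{lem:truth}
Let $R$ be rich. For every world $w=\lr{\Gamma,u,t}$ and every formula $\phi$, we have $\M_R,w\vDash\phi$ if and only if $\phi\in\Gamma$.
\end{lemma}

\begin{proof}
We first observe that
\begin{equation}\label{eq:cell}
\{\lr{\Delta,v}\mid \lr{\Delta,v,t'}\sim_i w \text{ for some } t'\}=\{\Delta\mid\Delta\equiv_i\Gamma\}\times T_i .
\end{equation}
The inclusion from left to right holds by definition. Given $\Delta\equiv_i\Gamma$ and $v\in T_i$, keep $t'_i=t_i$, which realizes the profile of $i$ in $\Delta$ by Proposition \ref{prop:s5}(2). For each $j\ne i$, richness supplies a table $t'_j$ for the row $v$ and the profile of $j$ in $\Delta$. Then $\lr{\Delta,v,t'}$ is a world $\sim_i$-related to $w$.

Now use induction on $\phi$. Letters and Boolean connectives are immediate. By \eqref{eq:cell}, the table of $i$ at $w$ is $t_i$, which realizes the profile of $i$ in $\Gamma$. This settles $\Kv_i(d)$ and $\Kf_i(C,d)$. By \eqref{eq:cell} and the induction hypothesis, $K_i\psi$ is true at $w$ exactly when $\psi\in\Delta$ for all $\Delta\equiv_i\Gamma$. By Proposition \ref{prop:s5}(1), this means $K_i\psi\in\Gamma$.
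\end{proof}

So strong completeness holds as soon as there is a rich set of rows, and we arrive at Ding's theorem.

\begin{theorem}\label{thm:main}
If $|\BG|\ge|\BQ\times\{0,1\}|$, then $\sys_m$ is sound and strongly complete.
\end{theorem}

\begin{proof}
Soundness was shown in Section \ref{sec:prelim}. Choose pairwise disjoint two-element sets $G_d\subseteq\BG$ for $d\in\BQ$, and let $R=\prod_{d\in\BQ}G_d$. Given $u\in R$ and a profile $\lr{N,\rhd}$, some $v\in R$ agrees with $u$ exactly on $N$, and Proposition \ref{prop:two} applies to $u$ and $v$. Hence $R$ is rich.
\end{proof}

\section{Fixed Function Domains}\label{sec:fixed}

In this section there is one agent, the accessibility relation is total, and the system is written $\sys$. If the function domain is part of the model, completeness \cite[Theorem 4]{Ding} follows from Theorem \ref{thm:main} by restricting a model to one equivalence class. Ding also studies three logics in which a single domain $F$ is prescribed for all models. For these it is enough to exhibit one table.

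\begin{lemma}\label{lem:single}
If $\lr{T,F}$ realizes the profile of the only agent in a maximal consistent set $\Gamma$, then $\Gamma$ is satisfiable in a model with function domain $F$.
\end{lemma}

\begin{proof}
Take as worlds the pairs $\lr{\Delta,v}$ with $\Delta\equiv\Gamma$ and $v\in T$, with letters $\Delta\cap\BP$, row $v$ and domain $F$. This builds in \eqref{eq:cell}, so the induction in Lemma \ref{lem:truth} applies unchanged.
\end{proof}

Let $I$ be the set of finite subsets of $\BQ$. The three settings are listed in Table \ref{tab:fixed}. In the last we regard $\mathcal P(I)$ as a subset of $\BG$, and call $f$ \emph{bounded} if $f(x_1,\dots,x_n)$ is a subset of $x_1\cup\dots\cup x_n$ for all $x_1,\dots,x_n\in\mathcal P(I)$. The additional axioms are
\[
\begin{array}{ll}
\ax{EXT} & \Kv(d)\to\Kf(C,d),\\
\ax{CHOO} & \Kf(C,d)\to\bigvee_{c\in C}\Kf(\{c\},d),\\
\ax{EQU} & \Kf(\{c\},d)\to\Kf(\{d\},c).
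\end{array}
\]
The proviso $|\BG|\ge2$ for projections is absent from \cite[Theorem 2]{Ding}. It is needed, since for $|\BQ|=|\BG|=1$ the formula $\Kv(d)$ is valid but not provable.

\begin{table}[ht]
\centering
\caption{Three fixed function domains for a single agent}\label{tab:fixed}
\medskip
\begin{tabular}{lll}
\toprule
Function domain & Size assumption & System\\
\midrule
all operations & $|\BG|\ge|I\times\{0,1\}|$ & $\sys+\ax{EXT}$\\
projections & $|\BG|\ge\max(|\BQ|,2)$ & $\sys+\ax{CHOO}+\ax{EQU}$\\
bounded operations & $|\BG|\ge|\mathcal P(I)|$ & $\sys$\\
\bottomrule
\end{tabular}
\end{table}

\begin{theorem}
In each line of Table \ref{tab:fixed}, under the stated size assumption, the system is sound and strongly complete for single agent models with the stated function domain.
\end{theorem}

\begin{proof}
Each of the three sets is a function domain. Constant functions witness \ax{EXT}. When only projections are available, $C$ determines $d$ just when some $c\in C$ has the same value as $d$ in all rows, which gives \ax{CHOO} and \ax{EQU}. This proves soundness.

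A set that is maximal consistent for one of these systems is also maximal consistent for $\sys$. By Lemma \ref{lem:single} it suffices to realize its profile $\lr{N,\rhd}$ with the given domain. The rows we use are essentially Ding's.

\emph{All operations.} By \ax{EXT} and \ax{VF}, $N=\emptyset^+\subseteq C^+$ for all $C$. Regard $I\times\{0,1\}$ as a subset of $\BG$. For each of its elements $\lr{C,b}$, let the row $u_{C,b}$ take the value $\lr{\emptyset,0}$ on $N$, the value $\lr{C,0}$ on $C^+\setminus N$, and the value $\lr{C,b}$ elsewhere. Then $u_{C,0}$ and $u_{C,1}$ agree exactly on $C^+$, and rows with different $C$ agree exactly on $\emptyset^+$. So $N$ is the set of constant variables. Moreover, $D$ determines $e$ just when any two rows agreeing on $D$ agree on $e$, that is, when every $C^+$ that includes $D$ contains $e$. By \ax{PROJ} and \ax{TRAN} this is equivalent to $D\rhd e$.

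\emph{Projections.} By \ax{PROJ}, \ax{TRAN} and \ax{EQU}, the relation $\{c\}\rhd d$ is an equivalence on $\BQ$. By \ax{VF}, $N$ is a union of classes. By \ax{CHOO}, \ax{PROJ} and \ax{TRAN}, $C\rhd d$ holds just when $d$ is equivalent to a member of $C$. Choose $u$ so that $u(c)=u(d)$ exactly when $c$ and $d$ are equivalent. Choose $v$ constant on each class and agreeing with $u$ exactly on $N$. These two rows realize the profile.

\emph{Bounded operations.} The sets $C^+$ together with $N$ number at most $|I|$, since either $I$ is infinite or $I=\mathcal P(\BQ)$. List them as $\lr{X_k}_{k\in I}$, with $X_{k_0}=N$. Put $u(d)=\{k\mid d\notin X_k\}$ and $v(d)=u(d)\setminus\{k_0\}$. These rows agree exactly on $N$. If $C\rhd d$, then every $X_k$ that includes $C$ contains $d$, so $u(d)\subseteq\bigcup_{c\in C}u(c)$. The map $\bar x\mapsto u(d)\cap(x_1\cup\dots\cup x_{|C|})$, extended arbitrarily outside $\mathcal P(I)$, is then a bounded witness for both rows. If $d\notin C^+$, an index of $C^+$ lies in $u(d)$ but in no $u(c)$ with $c\in C$, so there is no bounded witness.
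\end{proof}

\section{Minimal Value Domain}\label{sec:min}

We return to the multiagent logic. Lemma \ref{lem:truth} asks for no symmetry between the rows of a table, so it can also be used when the variables have to share their values. Only Proposition \ref{prop:two} needs refining.

\begin{proposition}\label{prop:inj}
If $|\BG|\ge|\BQ|+1$, then the set $R$ of rows that are injective but not surjective is rich.
\end{proposition}

\begin{proof}
The assumption makes $R$ nonempty. Fix $u\in R$, a value $*\notin u[\BQ]$ and a profile $\lr{N,\rhd}$, and let $Y=\BQ\setminus N$. In each case below we choose $v\in R$ agreeing with $u$ exactly on $N$, and generate $F$ from witnesses for all the pairs $D\rhd e$. It then remains to show that if $C$ determines $d$ in $\lr{\{u,v\},F}$, then $d\in C^+$.

\emph{Case $|Y|\le1$.} Let $v$ take the value $*$ on $Y$. Proposition \ref{prop:two} applies.

\emph{Case $|Y|=2$.} Write $Y=\{a,b\}$, let $v(a)=u(b)$ and $v(b)=*$, and use the generators \eqref{eq:gen}. If $C^+$ contains both or neither of $a$ and $b$, then only variables in $C^+$ take a value in $u[C^+]\cup v[C^+]$, and the proof of Proposition \ref{prop:two} goes through.

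If $C^+$ contains $a$ but not $b$, let $S=u[C^+]$. This set contains neither $v(a)$ nor $v(b)$, so if $v(D)$ has all its entries in $S$, then $v(D)=u(D)$. If $u(D)$ has all its entries in $S$ and $D\rhd e$, then $D\subseteq C^+$ by injectivity, and $u(e)\in S$ by \ax{TRAN}. Hence $S$ is closed under $F$, so $u(d)\in S$ and $d\in C^+$. If $C^+$ contains $b$ but not $a$, then $v[C^+]$ contains neither $u(a)$ nor $u(b)$, and the same argument works with the rows exchanged.

\emph{Case $|Y|\ge3$.} Take a permutation $s$ of $\BQ$ that fixes $N$ pointwise and has $s(s(c))\ne c$ for all $c\in Y$. One cycle through $Y$ will do if $Y$ is finite; otherwise partition $Y$ into triples and rotate each. Let $v=u\circ s$, so that neither row uses $*$. We have
\begin{equation}\label{eq:anti}
\{u(c),v(c)\}\subseteq\{u(c'),v(c')\}\quad\Rightarrow\quad c=c'.
\end{equation}
Indeed, if $c\ne c'$, the inclusion forces $c=s(c')$ and $s(c)=c'$, but $s$ has no cycle of length two.

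Use the generators \eqref{eq:gen} with $*$ in place of $x_1$, and let them act coordinatewise on $\BG^2$. Call $\lr{u(c),v(c)}$ the \emph{column} of $c$. Let $S$ consist of the columns of the variables in $C^+$ and all pairs in which $*$ occurs. Suppose that $f_{D,e}$, where $D$ is enumerated as $d_1,\dots,d_n$, sends $z_1,\dots,z_n\in S$ to a pair without $*$. Then the tuple of first coordinates and the tuple of second coordinates both belong to $\{u(D),v(D)\}$. So both coordinates of $z_k$ lie in $\{u(d_k),v(d_k)\}$. Thus $z_k$ is the column of a variable in $C^+$, and by \eqref{eq:anti} this variable is $d_k$. It follows that the output is the column of $e$, and $e\in C^+$ by \ax{TRAN}. Hence $S$ is closed under $F$. If $C$ determines $d$, then the column of $d$ lies in $S$, and so $d\in C^+$.
\end{proof}

\begin{theorem}\label{thm:sharp}
If $|\BG|\ge|\BQ|+1$, then $\sys_m$ is sound and strongly complete. If there are at least two agents and at least one variable, this condition is also necessary for strong completeness.
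\end{theorem}

\begin{proof}
Sufficiency follows from Proposition \ref{prop:inj} and Lemma \ref{lem:truth}. For necessity, fix distinct agents $i,j$ and a variable $e$. Let $\Sigma$ consist of the formulas
\[
K_i\Kv_j(d)\ \ (d\in\BQ),\qquad K_i\lnot\Kf_j(\{c\},d)\ \ (c\ne d),\qquad \Kv_i(d)\ \ (d\ne e),\qquad \lnot\Kv_i(e).
\]
Over a large enough set of values, $\Sigma$ has a model: take two worlds whose rows are injective and differ only at $e$, let $\sim_i$ be total and the other relations the identity, and admit only projections. By soundness $\Sigma$ is consistent, a property that does not depend on $\BG$.

Now let $\Sigma$ hold at a world $w$ of a model over $\BG$. At each $w'\sim_i w$, the table of $j$ has the single row $V(w')$. This row is injective, for otherwise the identity function would witness some $\Kf_j(\{c\},d)$ with $c\ne d$. Two of these rows, say $u$ and $v$, differ at $e$ and nowhere else. Then $v(e)\notin u[\BQ]$, and so $|\BG|\ge|\BQ|+1$.
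\end{proof}

\section{Discussion and Future Work}\label{sec:disc}

Ding asks whether the size assumptions on $\BG$ can be weakened, and singles out the doubly exponential one in the last line of Table \ref{tab:fixed}. Theorem \ref{thm:sharp} settles the matter for variable function domains and two or more agents. For a fixed domain, counting shows that doubly exponential growth cannot be avoided.

Let $|\BQ|=n\ge2$ be finite, and suppose that $\sys$ is complete for one fixed domain $F$. For a family $H$ of $\lfloor n/2\rfloor$-element subsets of $\BQ$, put $N=\BQ$, and put $C^+=\BQ$ if $C$ includes a member of $H$ and $C^+=C$ otherwise. These are pairwise distinct profiles. Each is described by a single formula, which is consistent by Proposition \ref{prop:two} and soundness, both applied over a large enough set of values. So each is realized by a table with domain $F$. As $N=\BQ$, that table has only one row, and different profiles need different rows. Hence
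\[
|\BG|^n\ \ge\ 2^{\binom{n}{\lfloor n/2\rfloor}} .
\]

We have not determined the exact number of values in the single agent settings. Nor have we treated the logics, also proposed in \cite{Ding}, in which agents know or share one another's function domains. There the tables of different agents can no longer be chosen independently, which is the step that proves \eqref{eq:cell}. Finding the right compatibility condition on tables seems a natural first move towards axiomatizing them.

\end{document}
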